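# Sequential anomaly identification for sources with memory: optimal stopping times and the cost of a per-instant sampling constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential identification of anomalous sources when observations are rationed, a given number of errors is tolerated, and each source has memory and evolves while unobserved. The sources are independent and stationary, with known laws. They satisfy regularity conditions that cover mixing Markov sources of any finite order and finite-state hidden Markov sources with positive transition probabilities. A budget of $K$ observations per instant may be imposed in expectation, on average along each path, or at every instant. For the first two constraints we determine the optimal expected stopping time, to first order as the error probabilities vanish. The two answers agree under generalized misclassification control. Under generalized familywise control their ratio is at most 2, and this is sharp already for iid data. Our main result concerns the third constraint. For Markov sources of order $m$, the worst-case factor by which it increases the optimal time over the pathwise constraint is $m^{1/K}$, up to a universal constant and a factor $(\log m)^{1/K}$. If $K\to\infty$ with $\log m\le e^{o(K)}$, this factor is asymptotic to $1/u$, where $u\in(0,1]$ solves $ue^{1-u}=m^{-1/K}$. In particular, as $K\to\infty$ it tends to 1 if and only if $\log m=o(K)$.

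## I. Introduction

The load on a network link, the vibration of a machine and the volatility of an asset are all correlated in time, and none of them pauses when the monitor looks elsewhere. To find the anomalous ones among many such sources with few sensors, one has to decide both how often and exactly when to observe each source.

For iid data, only the first decision matters to first order. This case belongs to Chernoff's sequential design of experiments [5], and it was studied under classical error metrics in [2], [4]. Song and Fellouris [3] treated generalized metrics, which tolerate a number of errors, under full sampling. Tsopelakos and Fellouris [1] combined these metrics with a sampling constraint. They expressed the optimal time through a max-min problem over sampling frequencies and attained it by probabilistic sampling. More recent work addresses composite hypotheses [6] and second-order approximations under full sampling [7].

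Three constraints are distinguished in [1]. The budget may hold at every instant, which models $K$ physical sensors, on average along each path, or only in expectation. The results of [1] are stated for the second, which is adopted in place of the third for technical reasons, and the proposed policies satisfy the first. This suggests that the choice among them is immaterial. We show that it is not, and we measure the differences.

Less is known for sources with memory. Temporal dependence is allowed in [3], where nothing goes unobserved. In [8] the observations themselves form a controlled Markov chain. Closest to our setting, Karthik and Sundaresan [9] identify one anomalous source among finite first-order chains that evolve while unobserved, using one sensor. Their bounds match when the sensor is subject to random selection errors, and they leave hidden Markov sources open. The best-arm problem for such chains is solved in [10] under a cap on the time between observations of a source.

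We obtain the following results under the assumptions of Section II-C.

1. Under the pathwise constraint, the problem separates across sources. Each source enters through a concave function that gives its best information rate at each sampling frequency. One policy attains the resulting lower bound for every set of anomalies (Theorems IV.1 and V.1). For iid data this requires only finite Kullback–Leibler (KL) numbers, without the additional moments in [1].

2. Under the constraint in expectation, the optimal rate is the concave envelope, in $K$, of the pathwise rate. Under generalized familywise control this can shorten the optimal time by a factor arbitrarily close to 2, and never by more (Theorem V.2). Thus the familywise formula of [1] does not hold under the weaker constraint.

3. For Markov sources of order $m$, the worst-case cost $\Gamma(m,K)$ of the per-instant constraint, over all numbers of sources, alphabets and mixing times, satisfies
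$$\tfrac1{224}\,(m/\log m)^{1/K}\le\Gamma(m,K)\le140\,m^{1/K},\qquad m\ge3 .$$
We also find its exact asymptotics as $K\to\infty$ with $\log m\le e^{o(K)}$ (Theorem VI.1). With one sensor the cost can be nearly linear in the memory. It vanishes once the number of sensors is large, and large compared with $\log m$.

Replacing a per-instant budget by an average one is Whittle's relaxation for restless bandits [11]. Its accuracy has been studied for rewards that add over observations, for example in [12]. Evidence does not add in this way, because one missed observation can make many others useless. We limit the damage by occasionally reading $m$ consecutive symbols, in the spirit of checkpointing in computing [15]. We then construct sources on which no policy does substantially better. An exponent of the form $1/K$ also governs the rounding of sparse packing programs [16], where all demands are known in advance. Among the other ingredients, the maximization over admissible answers and the change of measure follow [1], [3], [13], and estimating before designing goes back to [14].

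Section II formulates the problem, and Section III introduces the quantities that describe its solution. Sections IV and V contain the lower bounds and the policies. Section VI treats the per-instant constraint, and Section VII concludes. The longer proofs are in the appendices.

We write $[n]:=\{1,\dots,n\}$, and intervals of time consist of integers. The symmetric difference is denoted by $\triangle$. The relations $x\sim y$, $x\lesssim y$ and $x\gtrsim y$ mean $\lim x/y=1$, $\limsup x/y\le1$ and $\liminf x/y\ge1$.

## II. Problem formulation

There are $M$ independent stationary sources $\{X_i(t):t\in\mathbb Z\}$, $i\in[M]$, with values in a standard Borel space. Under $\mathsf P_A$, source $i$ has law $Q_{1i}$ if $i\in A$ and $Q_{0i}$ otherwise. These laws are known, and the set $A\subseteq[M]$ of anomalous sources is not. We write $X_i(S):=(X_i(t))_{t\in S}$.

At each instant $t\ge1$, a *sampling rule* selects a possibly empty set $R(t)\subseteq[M]$ and observes $X_i(t)$ for $i\in R(t)$. The selection is a function of the earlier observations and of an independent randomization variable $Z$. Let $S_i(t)$ be the set of instants in $[t]$ at which source $i$ is sampled, and let $N(t):=\sum_i|S_i(t)|$. A *policy* consists of a sampling rule, an almost surely finite stopping time $T$, and a decision $\Delta\subseteq[M]$ based on the history at time $T$.

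### A. The sampling constraints

For $K\in(0,M]$, we consider three successively weaker constraints:
$$\text{(inst)}\ \ |R(t)|\le K\ \ \forall t\le T,\qquad\text{(path)}\ \ N(T)\le KT,\qquad\text{(mean)}\ \ \mathsf E_A[N(T)]\le K\,\mathsf E_A[T]\ \ \forall A .$$
Whenever (inst) is involved, $K$ is an integer.

### B. The error constraints

Generalized misclassification control, with $k\in[M]$, requires
$$\mathsf P_G(|\Delta\triangle G|\ge k)\le\alpha\qquad\forall\,G\subseteq[M].\tag{1}$$
Generalized familywise control, with $k_1,k_2\ge1$ and $k_1+k_2\le M$, requires
$$\mathsf P_G(|\Delta\setminus G|\ge k_1)\le\alpha,\qquad\mathsf P_G(|G\setminus\Delta|\ge k_2)\le\beta\qquad\forall\,G\subseteq[M].\tag{2}$$
For either metric, $\mathcal J_A^{\rm inst}\ge\mathcal J_A^{\rm path}\ge\mathcal J_A^{\rm mean}$ denote the infima of $\mathsf E_A[T]$ under the three sampling constraints. We keep the sources fixed and let $d:=|\log\alpha|\to\infty$. In case (2) we assume $|\log\alpha|\sim r|\log\beta|$ for some $r\in(0,\infty)$.

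To treat the two metrics together, set $\theta(G,B):=d\,\mathbf 1\{|B\triangle G|\ge k\}$ in case (1), and
$$\theta(G,B):=\max\big\{|\log\alpha|\,\mathbf 1\{|B\setminus G|\ge k_1\},\ |\log\beta|\,\mathbf 1\{|G\setminus B|\ge k_2\}\big\}$$
in case (2). Either constraint implies $\mathsf P_G(\Delta=B)\le e^{-\theta(G,B)}$. Let $\omega(G,B):=\lim\theta(G,B)/d$, and note that $\omega(B^c,B)>0$ for every $B$.

### C. Distributional assumptions

Fix $m\ge1$, and call a set of $m$ consecutive instants a *window*. We assume the following for each source.

**(A1)** $Q_{0i}\ne Q_{1i}$, and for every finite $S$ the two laws of $X_i(S)$ have finite KL divergence in both directions. We denote by $\ell_i(S)$ the log-likelihood ratio (LLR) of $Q_{1i}$ against $Q_{0i}$ based on $X_i(S)$.

**(A2)** Under both laws, the strong mixing coefficients satisfy $\sum_t t\,\mu_i(t)<\infty$.

**(A3)** There is a function $w_i\ge0$ of $m$ consecutive symbols, integrable under both laws, such that for every finite $S$ that contains a window $W$,
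$$\big|\ell_i(S)-\ell_i(S\cap(-\infty,\max W])-\ell_i(S\cap[\min W,\infty))\big|\le w_i(X_i(W))\quad\text{a.s.}$$

**(A4)** Under both laws, redrawing $X_i((-\infty,0])$ from its conditional law given $X_i([g])$, independently of the rest of the path, changes the law of the path by an amount that vanishes in total variation as $g\to\infty$.

A *Markov source of order $m$* is one that satisfies (A1) and (A2) and whose past and future are conditionally independent given any window, under both laws. Such a source satisfies (A3) with $w_i=|\ell_i(W)|$, and the change in (A4) is zero for $g\ge m$. Examples, provided the two laws differ, are:

- iid sources with finite KL numbers;
- nondegenerate stationary Gaussian autoregressions of order $m$;
- finite-alphabet chains of order $m$ that allow the same words under both laws and whose chains of $m$-words are irreducible and aperiodic.

**Lemma II.1.** *Suppose that, under each of two distinct laws, a source is a stationary hidden Markov process with finitely many hidden states and positive transition probabilities. If the two laws of $X_i(1)$ have finite KL divergence in both directions, then (A1)–(A4) hold for every $m$.*

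*Proof:* Appendix A. ∎

We set $\ell_i^A:=\ell_i$ for $i\in A$ and $\ell_i^A:=-\ell_i$ otherwise, and we write $\Lambda_i^A(t):=\ell_i^A(S_i(t))$.

## III. Information functions and a max-min problem

For $c>0$ and a horizon $L$, let
$$f^A_{i,L}(c):=\frac1L\sup\big\{\mathsf E_A[\Lambda_i^A(L)]:\ \mathsf E_A|S_i(L)|\le cL\big\},$$
where the supremum is over sampling rules for source $i$ alone. This depends on $A$ only through whether $i\in A$.

**Lemma III.1.** *The limit $F_i^A(c):=\lim_{L\to\infty}f^A_{i,L}(c)$ exists. It is finite, positive, nondecreasing and concave in $c>0$, and for every $L$,*
$$F_i^A(c)\ge\frac{c}{c+2m/L}\cdot\frac{Lf^A_{i,L}(c)-\mathsf E_A[w_i]}{L+m}.\tag{3}$$

*Proof:* Appendix A. ∎

We extend $F_i^A$ to $c=0$ by continuity. Concavity gives
$$F_i^A(vc)\ge vF_i^A(c),\qquad v\in[0,1].\tag{4}$$

**Proposition III.1.** *Let $c\in(0,1]$.*

*(i) For an iid source, $F_i^A(c)=c\,\mathsf E_A[\ell_i^A(\{1\})]$.*

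*(ii) Consider a finite, irreducible, aperiodic first-order chain with true transition matrix $P$ and alternative $\bar P$, which have the same zero entries. Let $D(x,g)$ be the KL divergence of $P^g(x,\cdot)$ from $\bar P^g(x,\cdot)$. Then $F_i^A(c)$ is the maximum of $\sum_{x,g\ge1}y(x,g)D(x,g)$ over all $y\ge0$ such that*
$$\sum_{x,g}y(x,g)\le c,\qquad\sum_{x,g}g\,y(x,g)\le1,\qquad\sum_gy(x',g)=\sum_{x,g}y(x,g)P^g(x,x')\quad\forall x'.$$

*Proof:* Appendix A. ∎

**Remark III.1.** The sampling frequency no longer determines the information rate. Let $X(t)=(U_t,U_{t-1}\oplus e_t)$, where the $U_t$ are fair bits and the $e_t$ are iid bits whose bias depends on the hypothesis, with KL number $I$. Only adjacent observations are informative. Sampling each instant independently with probability $c$ gives the rate $c^2I$, whereas long bursts give $cI$.

For $\rho\in[0,\infty)^M$ and $\kappa\in[0,M]$, define
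$$\Phi_A(\rho):=\max_{B\subseteq[M]}\ \min_{G:\,\omega(G,B)>0}\ \frac{\sum_{i\in A\triangle G}\rho_i}{\omega(G,B)},$$
$$V_A(\kappa):=\max\Big\{\Phi_A\big(F_1^A(c_1),\dots,F_M^A(c_M)\big):\ c\in[0,1]^M,\ \sum_ic_i\le\kappa\Big\}.$$
Let $\widehat V_A$ be the least concave majorant of $V_A$ on $[0,M]$. The function $\Phi_A$ is continuous, monotone and positively homogeneous. Hence $V_A$ is nondecreasing, and (4) gives
$$V_A(v\kappa)\ge vV_A(\kappa),\qquad v\in[0,1].\tag{5}$$
Taking $B=A$ shows that $V_A(\kappa)>0$ for $\kappa>0$.

**Remark III.2.** In case (1), $\Phi_A(\rho)$ is the sum of the $k$ smallest entries of $\rho$, as in [3]. The choice $B=A$ attains this value. Conversely, given $B$ and a set $U$ of size $k$, let $G$ agree with $B^c$ on $U$ and with $A$ elsewhere. Then $|B\triangle G|\ge k$ and $A\triangle G\subseteq U$. For iid sources, $V_A(K)$ is therefore the max-min value of [1].

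## IV. Universal asymptotic lower bounds

**Theorem IV.1.** *Under (A1)–(A4), for either error metric and every $A$,*
$$\mathcal J_A^{\rm path}\gtrsim\frac{|\log\alpha|}{V_A(K)},\qquad\mathcal J_A^{\rm mean}\gtrsim\frac{|\log\alpha|}{\widehat V_A(K)}.$$

*Proof:* Appendix B. ∎

Although $F_i^A$ is defined through expectations, the proof shows that it bounds the realized LLR in terms of the realized sampling frequency. This is needed because $\Phi_A$ is not concave in general.

## V. Asymptotically optimal policies

A pair $(\kappa,\rho)$ is *attainable under $A$* if there are sampling rules with horizons $L\to\infty$ such that
$$\limsup\mathsf E_A[N(L)]/L\le\kappa,\qquad\liminf\mathsf E_A[\Lambda_i^A(L)]/L\ge\rho_i\quad\forall i .$$
If these rules can be chosen to satisfy (inst), we call $\rho$ *attainable with $K$ sensors*. Running single-source rules side by side shows that $(\sum_ic_i,(F_i^A(c_i))_i)$ is attainable for every $c\in[0,1]^M$, where zero entries are handled by continuity.

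Our policies work in stages. A short stage estimates $A$. The next stage repeats a rule designed for that estimate and then tries to certify an answer. With probability tending to zero it fails, and slower stages follow.

**Theorem V.1.** *Assume (A1)–(A4) and consider either error metric.*

*(i) There are policies that satisfy the error constraint and (path), with $\mathsf E_A[T]\sim\mathcal J_A^{\rm path}\sim|\log\alpha|/V_A(K)$ for all $A$ simultaneously.*

*(ii) The same holds for (mean), with $\mathcal J_A^{\rm mean}$ and $\widehat V_A(K)$.*

*(iii) Suppose that, for each $A$, a vector $\rho^A$ with $\Phi_A(\rho^A)>0$ is attainable under $A$ with $K$ sensors. Then there are policies that satisfy the error constraint and (inst), with $\mathsf E_A[T]\lesssim|\log\alpha|/\Phi_A(\rho^A)$ for all $A$ simultaneously.*

*Proof:* Appendix C. ∎

**Theorem V.2.** *Assume (A1)–(A4). In case (1), $\mathcal J_A^{\rm path}\sim\mathcal J_A^{\rm mean}$. In case (2), $\mathcal J_A^{\rm path}\lesssim2\mathcal J_A^{\rm mean}$, and the constant 2 cannot be lowered even for iid sources.*

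*Proof:* In case (1), $\Phi_A$ is concave and monotone by Remark III.2. Hence $V_A$ is concave and equals $\widehat V_A$. In general, monotonicity and (5) give $V_A(\kappa)\le(1+\kappa/K)V_A(K)$ for all $\kappa$. The right side is affine in $\kappa$, so $\widehat V_A(K)\le2V_A(K)$.

For sharpness, take $n\ge3$, $\alpha=\beta$, $k_1=n$, $k_2=1$ and $K=n^2$. Let $A$ consist of $n^3$ iid sources with $F_i^A(c)=nc$, and let $A^c$ consist of $n-1$ iid sources with $F_i^A(c)=c$. There are three kinds of answers.

- An answer $B\not\supseteq A$ has value 0, as $G=A$ shows.
- If $B\supseteq A$ and $j\notin B$, then $G=A\cup\{j\}$ bounds the value by $\rho_j\le1$.
- The answer $B=[M]$ has value $\min_{i\in A}\rho_i$, which is at most 1 under the budget $n^2$.

Thus $V_A(K)\le1$. On the other hand, $B=[M]$ with $c_i=1$ on $A$ gives $V_A(n^3)\ge n$. Also, $B=A$ with $c_i=n^{-2}$ on $A$ and $c_i=1$ on $A^c$ gives $V_A(2n)\ge1$. Interpolating between these two budgets,
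$$\widehat V_A(K)\ge1+\frac{(n-1)(n-2)}{n^2-2}\longrightarrow2 .\qquad∎$$

## VI. The cost of a per-instant constraint

Define
$$\Gamma(m,K):=\sup\ \limsup_{\alpha\to0}\ \frac{\mathcal J_A^{\rm inst}}{\mathcal J_A^{\rm path}},$$
where the supremum is over all $M\ge K$, all Markov sources of order $m$, all $A$, and both error metrics with any tolerances. Clearly $\Gamma\ge1$, and $\Gamma$ is nondecreasing in $m$. Let $u=u(m,K)$ be the solution in $(0,1]$ of
$$ue^{1-u}=m^{-1/K}.$$

**Theorem VI.1.**

*(i) For all $K\ge1$ and $m\ge3$,*
$$\tfrac1{224}\,(m/\log m)^{1/K}\le\Gamma(m,K)\le140\,m^{1/K}.$$
*The upper bound also holds for $m=1,2$.*

*(ii) As $K\to\infty$, $\Gamma(m,K)\le\big(1+O(\sqrt{(\log K)/K})\big)/u$ uniformly in $m$. If moreover $\log m\le e^{o(K)}$, then*
$$\Gamma(m,K)\sim1/u .$$
*In particular, as $K\to\infty$, $\Gamma(m,K)\to1$ if and only if $\log m=o(K)$.*

*(iii) For all sources that satisfy (A1)–(A4), $\mathcal J_A^{\rm inst}\lesssim(M/K)\mathcal J_A^{\rm path}$. For fixed $K<M$, finite-alphabet Markov sources approach the factor $M/K$ as their order grows.*

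The theorem rests on two propositions. The first fits arbitrary adaptive single-source rules onto $K$ sensors and preserves a fixed fraction of the information of every source.

**Proposition VI.1.** *Let the sources be Markov of order $m$. Let $a\in(0,1)$ and an integer $b\ge1$ be such that*
$$\psi:=\frac{ab}{b+1}\left(1-\frac{(b+5)\,m\,(ae^{1-a})^K}{1-a}\right)>0 .$$
*For every $A$ and every $c\in[0,1]^M$ with $\sum_ic_i\le K$, the vector $(\psi F_i^A(c_i))_i$ is attainable with $K$ sensors. Consequently, $\Gamma(m,K)\le1/\psi$.*

*Proof:* Appendix D. ∎

The second provides sources that every policy with $K$ sensors must handle slowly.

**Proposition VI.2.** *Let $m\ge3$, $K\le q<M$ and $H\ge1$ be integers. Set $n:=\lfloor(m-1)/2\rfloor$, $p:=K/M$, and*
$$P_q:=\mathsf P(\mathrm{Bin}(q,p)\ge K),\qquad\pi:=M^qHe^{-nP_q}+M^{q+1}e^{-Hp^{K+1}}.$$
*For every $\eta>0$ there are $M$ finite-alphabet Markov sources of order $m$, all with the same pair of laws, such that under (1), for every $k$,*
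$$\liminf_{\alpha\to0}\frac{\mathcal J_\emptyset^{\rm inst}}{\mathcal J_\emptyset^{\rm path}}\ge(1-\eta)\,\frac n{n+1}\cdot\frac M{q+M\pi}.$$

*Proof:* Appendix E. ∎

*Proof of Theorem VI.1:*

*Upper bounds.* For (i), take $b=1$ and $a=m^{-1/K}/40$. Then $m(ae^{1-a})^K\le e/40$, so $\psi\ge0.58\,a/2\ge m^{-1/K}/140$.

For (ii), take $b=K$ and $a=(1-\epsilon)u$, with $\epsilon=2\sqrt{(\log K)/K}$ and $K$ large. Then $1-a\ge\epsilon$, and
$$m(ae^{1-a})^K=\big((1-\epsilon)e^{\epsilon u}\big)^K\le e^{-K\epsilon^2/2}=K^{-2}.$$
Hence $\psi\ge(1-O(\epsilon))u$, uniformly in $m$.

For (iii), choose $K$ sources uniformly at random and sample them throughout the horizon. This attains $((K/M)F_i^A(1))_i$ with $K$ sensors, and Theorem V.1 applies.

*Lower bounds.* Take $H=M^{K+3}$ in Proposition VI.2. The second term of $\pi$ is at most $M^Me^{-M^2}\le1/(2M)$. If $nP_q\ge7q\log M$, the first is at most $M^{-2}$. Therefore
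$$nP_q\ge7q\log M\quad\Longrightarrow\quad\Gamma(m,K)\ge\frac n{n+1}\cdot\frac M{q+1}.\tag{6}$$
Note that $n\ge m/4$ for $m\ge3$.

For (i), let $y:=(m/\log m)^{1/K}$. If $y<56$, the claim follows from $\Gamma\ge1$. Otherwise take $q=K$ and $M=K\lfloor y/28\rfloor$, so that $K<M\le Km\le m^K$. Then
$$nP_q=n(K/M)^K\ge\tfrac14\,28^K\log m\ge7K^2\log m\ge7K\log M,$$
and (6) gives $\Gamma\ge\lfloor y/28\rfloor/4\ge y/224$.

For (ii), fix $\eta>0$ and let $a:=(1+\eta)u$. It suffices to show $\Gamma\ge(1-o(1))/a$. This is trivial when $a\ge1$, so assume $a<1$, which forces $m\to\infty$ as $K\to\infty$. Take $q=K^2$ and $M=\lceil q/a\rceil$, and put $a':=q/M$. Then $a/(1+K^{-2})\le a'\le a$ and $p=a'/K$.

We use $\binom qK\ge(q-K)^K/K!$, $(1-p)^{q-K}\ge e^{-pq}$ and $K!\le e\sqrt K(K/e)^K$. For $K\ge2$ they give
$$P_q\ge\Big(1-\frac1K\Big)^K\frac{(a'K)^Ke^{-a'K}}{K!}\ge\frac{(ae^{1-a})^K}{22\sqrt K}\ge\frac{e^{\zeta K}}{22\,m\sqrt K},$$
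where $\zeta:=\log(1+\eta)-\eta/(1+\eta)>0$. The last step uses $u<1/(1+\eta)$. Since $M\le2eK^2m^{1/K}$, we have $7q\log M\le e^{o(K)}$. So (6) applies for large $K$ and gives the claim.

The last assertion of (ii) follows because $u\to1$ exactly when $(\log m)/K\to0$, and because $\Gamma$ is monotone in $m$.

For (iii), take $q=K$ and $H=n$ in Proposition VI.2. Then $\pi\to0$ as $m\to\infty$. ∎

## VII. Conclusion

For independent stationary sources that satisfy (A1)–(A4), the first-order optimal time under either average constraint is determined by one concave function per source. The three usual forms of the sampling constraint are not interchangeable. A familywise tolerance can separate the two average constraints, by a factor of at most 2. Memory can separate them from the per-instant constraint, and for Markov sources the worst-case gap is governed by $(\log m)/K$.

We have not determined the exact first-order constant under (inst) for a given collection of sources. For fixed $K$, our bounds on $\Gamma(m,K)$ differ by a factor of order $(\log m)^{1/K}$. The extremal sources use large alphabets, and the cost may be smaller in restricted families such as Gaussian autoregressions.

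## References

[1] A. Tsopelakos and G. Fellouris, "Sequential anomaly identification with observation control under generalized error metrics," arXiv:2412.04693, 2024.

[2] A. Tsopelakos and G. Fellouris, "Sequential anomaly detection under sampling constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[3] Y. Song and G. Fellouris, "Sequential multiple testing with generalized error control: An asymptotic optimality theory," *Ann. Statist.*, vol. 47, 2019.

[4] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[6] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

[7] J. Liu and Y. Song, "Sequential multiple testing: A second-order asymptotic analysis," arXiv:2603.04685, 2026.

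[8] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," *Sequential Anal.*, vol. 34, 2015.

[9] P. N. Karthik and R. Sundaresan, "Detecting an odd restless Markov arm with a trembling hand," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[10] P. N. Karthik, V. Y. F. Tan, A. Mukherjee, and A. Tajer, "Optimal best arm identification with fixed confidence in restless bandits," arXiv:2310.13393.

[11] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[12] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[13] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," in *Proc. NeurIPS*, 2019.

[14] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, vol. 34, 1963.

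[15] J. W. Young, "A first order approximation to the optimum checkpoint interval," *Commun. ACM*, vol. 17, 1974.

[16] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory Comput.*, vol. 8, 2012.

[17] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surv.*, vol. 2, 2005.

## Appendix A: Preliminaries

When $A$ and $i$ are fixed, we drop them from the notation, so that $\ell=\ell_i^A$.

The strong mixing coefficients of a vector of independent processes are at most the sums of those of its components [17]. Thus the coefficients $\mu(t)$ of the joint process satisfy $\sum_tt\mu(t)<\infty$. In particular, every power of the shift is ergodic, also after iid randomization variables are adjoined.

Fix sets $S_1,\dots,S_M\subseteq[t]$. The event $\{S_i(t)=S_i\ \forall i\}$ is determined by $Z$ and the $X_i(S_i)$, and on this event the history consists of exactly these variables. This has three consequences.

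- *Likelihood ratio.* The LLR of $\mathsf P_A$ against $\mathsf P_G$ based on the history at time $t$ is $\sum_{i\in A\triangle G}\Lambda_i^A(t)$.
- *Monotonicity.* $\mathsf E_A[\Lambda_i^A(L)]$ is the KL divergence between the laws of the history under $A$ and $A\triangle\{i\}$. It cannot decrease when observations are added to those of a given rule.
- *Chain rule.* For finite $S\subset(-\infty,t)$, let $\iota(S,t):=\mathsf E[\ell(S\cup\{t\})-\ell(S)\mid X(S)]$. This is a conditional KL divergence, so it is nonnegative, and
$$\mathsf E[\Lambda(L)]=\mathsf E\sum_{t\in S(L)}\iota(S(t-1),t).\tag{7}$$

**Lemma A.1.** *Let $U_L:=\max_{S\subseteq[L]}|\ell(S)|$. The family $\{U_L/L\}$ is uniformly integrable.*

*Proof:* Each $\ell(S)$ is integrable by (A1). For $L>m$, repeated use of (A3) gives
$$|\ell([L])|\le\sum_{t=1}^{L-m}\Big(|\ell([t,t+m])|+w(X([t+1,t+m]))\Big).$$
The summands are identically distributed and integrable, so $\{\ell([L])/L\}$ is uniformly integrable. For $S\subseteq[L]$, both $e^{-\ell(S)}$ and $e^{\ell(S)-\ell([L])}$ have mean 1. Hence $\mathsf P(U_L>|\ell([L])|+y)\le2^{L+1}e^{-y}$, and the claim follows. ∎

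A *round* samples the $M$ sources one after another, each on one window. Given a rule $R$ of horizon $L$, a *cycle* is a round followed by a copy of $R$ that uses fresh randomization and ignores all earlier data. A run of $J$ cycles always ends with one more round.

**Lemma A.2.** *After $J$ cycles, $\Lambda_i^A$ is at least the sum of $J$ terms of a stationary ergodic integrable sequence whose mean is at least $\mathsf E_A[\Lambda_i^A(L)]-\mathsf E_A[w_i]$. The number of observations of source $i$, divided by $J$, tends almost surely to $\mathsf E_A|S_i(L)|+m$. Here $\Lambda_i^A(L)$ and $S_i(L)$ refer to $R$.*

*Proof:* Let $W_0,\dots,W_J$ be the windows of source $i$ in the rounds, and let $S^{(j)}$ be its sampling instants in the $j$th copy of $R$. By (A3),
$$\Lambda\ge\sum_{j=1}^J\Big(\ell(W_{j-1}\cup S^{(j)}\cup W_j)-w(X(W_j))\Big).$$
Monotonicity bounds the mean of each term, and the ergodic theorem gives the second claim. ∎

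*Proof of Lemma II.1:* Let $\delta>0$ bound all transition probabilities from below. The stationary probabilities are then also at least $\delta$. So the law of two successive hidden states has a density in $[\delta,1/\delta]$ with respect to the product of its marginals. The same follows for the observed past and future. Hence, if $\max S<\min S'$,
$$|\ell(S\cup S')-\ell(S)-\ell(S')|\le2\log(1/\delta).$$
This gives (A1), and (A3) with $w=|\ell(W)|+4\log(1/\delta)$. The hidden chain mixes geometrically, which gives (A2).

By Pinsker's inequality, (A4) follows if the conditional mutual information of $X((-\infty,0])$ and $X((g,\infty))$ given $X([g])$ vanishes. By stationarity, it equals
$$I\big(X((-\infty,0]);X([1,\infty))\big)-I\big(X((-g,0]);X([1,\infty))\big).$$
The first term is at most the logarithm of the number of hidden states, and the second increases to the first. ∎

*Proof of Lemma III.1:* Randomizing between rules shows that each $f_L$ is concave. It is also nonnegative and nondecreasing, and by Lemma A.1 it is bounded uniformly in $L$.

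Apply Lemma A.2 with $M=1$ to a nearly optimal rule of horizon $L$, using as many cycles as fit in a horizon $L'$. This gives
$$\liminf_{L'\to\infty}f_{L'}(c+2m/L)\ge\frac{Lf_L(c)-\mathsf E[w]}{L+m}.$$
By concavity, (3) holds with $\liminf_{L'}f_{L'}(c)$ on the left. Letting $L\to\infty$ along a sequence that attains $\limsup_Lf_L(c)$ shows that the limit exists.

The two laws of the source are distinct and ergodic, hence mutually singular. Therefore $Lf_L(1)=\mathsf E[\ell([L])]\to\infty$, and (3) gives $F(1)>0$. Concavity gives $F(c)>0$ for all $c>0$. ∎

*Proof of Proposition III.1:* Part (i) is immediate from (7).

In (ii), $D$ is bounded, because the powers of $P$ and $\bar P$ have the same zero entries and converge to positive matrices. For a rule of horizon $L$, let $Ly_L(x,g)$ be the expected number of pairs of successive sampling instants $t,t+g$ with $X(t)=x$. The gap $g$ is determined at time $t$. So $y_L$ satisfies the first two constraints, and it satisfies the third up to $1/L$. By (7), $\mathsf E[\Lambda(L)]/L=\sum y_LD+O(1/L)$. The second constraint makes $\{y_L\}$ relatively compact in $\ell^1$. Passing to a limit point bounds $F(c)$ by the maximum.

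Conversely, let $y$ be feasible. After observing $x$, wait $g$ instants with probability proportional to $y(x,g)$. The observed states form a finite chain with invariant measure $\sum_gy(\cdot,g)$, whose support splits into closed irreducible classes. Select a class $C$ with probability $\sum_{x\in C,g}g\,y(x,g)$, and take no observations with the remaining probability. Sample continuously until the source enters $C$, and then follow the waiting rule. By the renewal-reward theorem, $y_L\to y$ in $\ell^1$. Continuity of $F$ gives $F(c)\ge\sum yD$. ∎

## Appendix B: Proof of Theorem IV.1

**Lemma B.1.** *For any policy that satisfies the error constraint and any $y>0$, with $\mathsf P_A$-probability at least $1-4^Me^{-y}$,*
$$\sum_{i\in A\triangle G}\Lambda_i^A(T)\ge\theta(G,\Delta)-y\qquad\forall G .$$

*Proof:* By Wald's likelihood ratio identity, the probability that $\Delta=B$ and the inequality fails for $G$ is at most $e^{\theta(G,B)-y}\,\mathsf P_G(\Delta=B)\le e^{-y}$. Sum over $B$ and $G$. ∎

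Given a sampling rule and integers $L\ge g\ge m$, define for $j\ge0$
$$S_{i,j}:=(jL,\,jL+g]\ \cup\ \big(S_i(jL+L)\cap(jL,\,jL+L]\big)\ \cup\ (jL+L,\,jL+L+m].$$

**Lemma B.2.** *For all $\epsilon,C>0$ there are $g$ and $L$ with the following property. With $\mathsf P_A$-probability tending to 1 as $d\to\infty$, uniformly over sampling rules,*
$$\ell_i^A\Big(\bigcup_{j<J}S_{i,j}\Big)\le JL\,F_i^A\Big(\frac{|S_i(JL)|}{JL}\Big)+\epsilon d\qquad\forall i,\quad1\le J\le Cd/L+1 .$$

*Proof:* Fix $i$ and $\epsilon'>0$. On $[0,1]$, $F$ is within $\epsilon'$ of the minimum of finitely many affine majorants $h+\eta c$ with $\eta\ge0$. Fix one of them. The argument below works for all large $g$ and then all large $L$, so one choice serves all these lines and all sources. We condition on $Z$ and on the paths of the other sources, which makes the rule for source $i$ deterministic.

*Step 1: knowing the past is worth little.* Call a random set $S\subseteq[L+m]$ *informed* if it contains $[g]\cup(L,L+m]$ and each other instant is included on the basis of $X((-\infty,0])$ and the values sampled before it. Put $Y(S):=\ell(S)-\eta|S|$.

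Suppose that the past is redrawn as in (A4). Then $S$ is produced by an ordinary randomized rule, which observes $X([g])$ and simulates the past. The functions $f_L$ are monotone and converge pointwise on $(0,1]$ to $F$, which is uniformly continuous. Hence $f_{L+m}\le F+\epsilon'$ for large $L$, and the mean of $Y(S)$ with the redrawn past is at most $(L+m)(h+\epsilon')$.

With or without redrawing, $|Y(S)|\le U_{L+m}+\eta(L+m)$, and this bound has the same law in both cases. By Lemma A.1 and (A4), for large $g$ the two means differ by at most $\epsilon'(L+m)$, uniformly in $L$ and $S$. Thus every informed $S$ satisfies
$$\mathsf E[Y(S)]\le(L+m)(h+2\epsilon').\tag{8}$$

*Step 2: from means to paths.* Let $\mathcal G_j:=\sigma(X(t):t\le jL+m)$. Let $v_0$ be the essential supremum of $\mathsf E[Y(S)\mid\mathcal G_0]$ over informed sets. Two informed sets can be pasted along an event of $\mathcal G_0$, because the first $g\ge m$ instants are always sampled. The family is therefore directed upward, and $\mathsf E[v_0]$ also obeys the bound (8).

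Let $v_j$ be $v_0$ shifted by $jL$. Since $S_{i,j}$ is a shifted informed set, $\mathsf E[Y(S_{i,j})\mid\mathcal G_j]\le v_j$. The variables $Y(S_{i,j})-\mathsf E[Y(S_{i,j})\mid\mathcal G_j]$ are martingale differences. They are dominated by identically distributed integrable variables that do not depend on the rule. By truncation and Doob's inequality, their partial sums over $j<J$ are $o(d)$ in probability, uniformly in $J\le Cd/L+1$ and in the rule.

By (A3),
$$\ell\Big(\bigcup_{j<J}S_{i,j}\Big)\le\sum_{j<J}\Big(Y(S_{i,j})+\eta(g+m)+w(X((jL,jL+m]))\Big)+\eta|S_i(JL)| .$$
Apply the ergodic theorem to the $v_j$ and to the terms with $w$. For large $L$, the right side is at most $JL(h+3\epsilon')+\eta|S_i(JL)|+o_{\mathsf P}(d)$. Take the minimum over the lines, and choose $\epsilon'<\epsilon/(5C)$. ∎

*Proof of Theorem IV.1:* Given a policy, let its rule sample nothing after $T$, and put $J:=\lceil T/L\rceil$. Consider the enlarged policy that samples each source $i$ on $\bigcup_{j<J}S_{i,j}$, stops at $JL+m$, and makes the original decision. It satisfies the same error constraint, so Lemma B.1 applies to it with $y=\sqrt d$.

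Let $c_i:=|S_i(T)|/T$. Then $JL\,F_i^A(|S_i(T)|/(JL))\le TF_i^A(c_i)+LF_i^A(1)$. Together with Lemma B.2, this shows that with probability tending to 1, uniformly over policies, either $T>Cd$ or
$$T\sum_{i\in A\triangle G}F_i^A(c_i)\ge\big(\omega(G,\Delta)-(M+1)\epsilon\big)d\qquad\forall G .$$
Since $\epsilon$ is arbitrary, for all $\epsilon,C>0$ we obtain, uniformly over policies,
$$\mathsf P_A\big(T>Cd\ \text{ or }\ T\,V_A(N(T)/T)\ge(1-\epsilon)d\big)\to1 .\tag{9}$$

Under (path), take $C=1/V_A(K)$. Then $T\ge(1-\epsilon)d/V_A(K)$ with probability tending to 1, which gives the first bound.

Under (mean), choose an affine majorant $a_0+a_1\kappa$ of $V_A$ with $a_0>0$, $a_1\ge0$ and $a_0+a_1K\le\widehat V_A(K)+\epsilon$. With $C=1/a_0$, (9) shows that $a_0T+a_1N(T)\ge(1-\epsilon)d$ with probability tending to 1. Taking expectations gives $(a_0+a_1K)\,\mathsf E_A[T]\gtrsim(1-\epsilon)d$. ∎

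## Appendix C: Proof of Theorem V.1

Fix a small $\epsilon>0$. We construct policies that meet the constraints for large $d$ and come within a factor $1+O(\epsilon)$ of the stated values. Letting $\epsilon\to0$ slowly and using Theorem IV.1 then proves the theorem.

Let $R_0$ sample the sources one after another, each at $L_0$ consecutive instants. Choose $L_0$ so large that the means in Lemma A.2 are at least 1 for all $i$ and $A$.

Each stage uses fresh randomization and computes its LLRs from its own observations only. Its evidence against $G$ is $\mathcal E(G):=\max_{C\subseteq[M]}\sum_{i\in C\triangle G}\Lambda_i^C$. Stage $j\ge1$ *certifies* $B$ if, at its end,
$$\mathcal E(G)\ge\theta(G,B)+j+2M\qquad\text{whenever }\theta(G,B)>0 .$$
The policy stops at the first stage that certifies a set, and outputs such a set. Every stage other than stage 1 includes enough idle time that its number of observations is at most $K$ times its duration.

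*Stage 0.* Run $\lceil\sqrt d\rceil$ cycles of $R_0$, and let $\hat A$ be the set of sources whose LLR $\ell_i$ is positive. By Lemma A.2, $\mathsf P_A(\hat A=A)\to1$.

*Stage 1.* Select, as specified below, a pair $(\kappa,\rho)$ that is attainable under $\hat A$. Take a corresponding rule with a horizon so large that, under $\mathsf P_{\hat A}$, its cycles have a sampling rate below $\kappa+\epsilon$ and information rates, in the sense of Lemma A.2, above $\rho_i-\epsilon'$ per instant. Run these cycles for
$$t_1=(1+\epsilon)\,d/\Phi_{\hat A}(\rho)+O(1)$$
instants. Cease sampling if the number of observations would exceed $(\kappa+\epsilon)t_1$.

Consider the run designed for the true $A$. By Lemma A.2, with probability tending to 1 it does not cease sampling and ends with $\Lambda_i^A\ge(\rho_i-\epsilon')t_1$ for all $i$. If $\epsilon'$ is small enough, it then certifies the maximizer $B$ in $\Phi_A(\rho)$. By a union bound with the event $\hat A\ne A$, stage 1 fails with probability $p_1\to0$.

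*Stages $j\ge2$.* If stage 1 fails, wait until a deterministic time $O(d)$ that exceeds all its possible ends. Stage $j$ occupies a deterministic interval of length $O(d+j)$. It is idle for at least $\lceil d\rceil+j$ instants and then runs $\lceil C_0(d+j)\rceil$ cycles of $R_0$. For a large constant $C_0$ and large $d$, Lemma A.2 shows that such a stage, taken alone, certifies $A$ with probability at least $1/2$.

The probability $p_j$ that stages $1,\dots,j$ all fail therefore satisfies $p_j\le p_{j-1}/2+\mu(\lceil d\rceil+j)$. The expected time spent after stage 1 is at most
$$\sum_{j\ge1}O(d+j)\,p_j=O(d)\,p_1+O\Big(\sum_{t\ge d}t\,\mu(t)\Big)=o(d).$$

*Error control.* For a fixed rule with a fixed starting time, Markov's inequality gives $\mathsf P_G(\mathcal E(G)\ge y)\le2^Me^{-y}$. For stage 1, a union bound over $\hat A$ gives $4^Me^{-y}$. An error that is controlled at level $\alpha$ requires $\mathcal E(G)\ge|\log\alpha|+j+2M$ in some stage $j$. Its probability is at most $\alpha\,4^Me^{-2M}\sum_{j\ge1}e^{-j}\le\alpha$. The same argument applies to $\beta$.

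*Choice of the pair.* For (iii), use $(K,\rho^{\hat A})$ with rules that satisfy (inst). Rounds and $R_0$ use a single sensor, so the whole policy satisfies (inst).

For (i), use $\kappa=K-\epsilon$ and a vector $\rho$ that attains $V_{\hat A}(K-\epsilon)$. Every stage respects the budget, and (5) gives the required expected time.

For (ii), choose for each $A$ budgets $\kappa_1,\kappa_2>0$ and weights $\lambda_1,\lambda_2\ge0$ with sum 1 such that
$$\sum_l\lambda_l\kappa_l\le K-2\epsilon,\qquad\bar V:=\sum_l\lambda_lV_A(\kappa_l)\ge(1-O(\epsilon))\,\widehat V_A(K).$$
When $\hat A=A$, use the optimal pair for the budget $\kappa_l$ with probability $\lambda_lV_A(\kappa_l)/\bar V$. Stage 1 then has expected duration $(1+\epsilon)d/\bar V+O(1)$. Its expected number of observations is at most $K-\epsilon$ times this, plus $O(1)$. The event $\hat A\ne A$ contributes $o(d)$, and the other stages respect the budget. Hence (mean) holds for large $d$. ∎

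## Appendix D: Proof of Proposition VI.1

A source that misses an observation may no longer know when its rule asks for the next one. The following lemma repairs this. Call a rule *extended* if, whenever it has sampled source $i$ on a window ending at $t$, it is shown $X_i((-\infty,t])$. Its *record* consists only of the sets $R(t)$ and the sampled values.

**Lemma D.1.** *Let the sources be Markov of order $m$, and fix $A$. For every extended rule of finite horizon that satisfies (inst), there is an ordinary rule that satisfies (inst) and whose record has the same law under $\mathsf P_A$.*

*Proof:* Fix sets $S_i\subseteq[t]$. Let $S_i^+$ be $S_i$ together with all instants before its last window, if it has one. The event $\{S_i(t)=S_i\ \forall i\}$ is determined by $Z$ and the $X_i(S_i^+)$, and on this event these variables are exactly what the rule knows.

Given this knowledge, the $X_i(t+1)$ are therefore independent, with their conditional laws given $X_i(S_i^+)$. By the Markov property, these are the conditional laws given $X_i(S_i)$, just as for an ordinary rule. Let the ordinary rule draw $R(t+1)$ from the conditional law of the extended rule's choice given the record. The two records have the same law, by induction on $t$. ∎

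It therefore suffices to construct extended rules, and (7) applies to their records. By continuity we may assume that all $c_i$ are positive. Fix $0<v<ab/(b+1)$ and $\epsilon>0$. For large $L$, (4) provides single-source rules with
$$\mathsf E_A|S_i(L)|\le vc_iL,\qquad\mathsf E_A[\Lambda_i^A(L)]\ge L\big(vF_i^A(c_i)-\epsilon\big).$$

*Step 1: requests with checkpoints.* For each source, divide $\mathbb Z$ into periods of length $L+m$, with an independent uniform phase. In each period, the source *requests* the first $m$ instants and then the instants chosen by a fresh copy of its rule. After every $(bm)$th instant chosen by that copy, it also requests the next $m-1$ instants, which completes a window.

The set $\mathcal S_i$ of requests is a function of the path of source $i$ and its own randomization, whether or not the requests are served. Thus the sets $\mathcal S_i$ are independent and stationary. For large $L$,
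$$\sum_i\mathsf P_A(t\in\mathcal S_i)\le vK(1+1/b)+Mm/L\le aK .$$

Call $\tau$ a *checkpoint* if $(\tau-m,\tau]\subseteq\mathcal S_i$. If $t\in\mathcal S_i$ and $\tau$ is the last checkpoint before $t$, then
$$|\mathcal S_i\cap(\tau-m,t]|\le(b+2)m .\tag{10}$$
Indeed, if $\tau+1\in\mathcal S_i$, then $\tau+1$ is a checkpoint and $t=\tau+1$. Otherwise fewer than $bm$ requests follow $\tau$ before a new window begins, and that window ends in a checkpoint.

*Step 2: the schedule.* Ignore the requests that precede each source's first full period in $[1,\infty)$. A source is either *tracked* or *lost*, and initially all are tracked. Lost sources are kept on a stack. At each instant:

1. If at most $K$ tracked sources make a request, sample them all. Otherwise sample $K$ of them, declare the other requesting sources lost, and push them on the stack.
2. If a sensor is still free and the stack is not empty, sample the source on top.
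3. If the source on top has now been sampled on a window, remove it from the stack. It is tracked from the next instant on.

A source is shown its past when it leaves the stack, so the requests of every tracked source can be computed. This is therefore an extended rule, and it satisfies (inst).

*Step 3: a source is rarely lost.* Fix $i$. Let $D_t$ be the number of sources $j\ne i$ with $t\in\mathcal S_j$, and let $E_t:=(D_t-K+1)^+$. The process $(E_t)$ is stationary and independent of source $i$ and its randomization. For integers $x$ we have $(x+1)^+\le a^{-x}/(1-a)$. Since $D_t$ is a sum of independent indicators with mean at most $aK$,
$$\bar e:=\mathsf E_A[E_t]\le\frac{a^K\,\mathsf E_A[a^{-D_t}]}{1-a}\le\frac{(ae^{1-a})^K}{1-a}.\tag{11}$$

At most $E_t$ sources become lost at time $t$. If $E_t=0$ while source $i$ is lost, then the source on top of the stack is sampled.

Suppose that source $i$ becomes lost at time $s$ and is still lost at the end of time $t$. Put $\Sigma:=E_s+\dots+E_t$, and note that $E_s\ge1$. During $[s,t]$, every source that reaches the top is $i$ or lies above $i$, so it was pushed during $[s,t]$. Hence there are at most $\Sigma-1$ removals.

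Split the instants of $[s,t]$ at which $E$ vanishes into maximal runs with the same source on top. Each run has length at most $m$. It ends with a removal, or just before an instant of $(s,t]$ at which $E$ is positive, or at $t$. There are thus at most $2\Sigma-1$ runs, and
$$t-s+1\le\Sigma+m(2\Sigma-1)<3m\Sigma .$$
So source $i$ can be lost at the end of time $t$ only on the event
$$\mathcal B_t:=\Big\{\sup_{s\le t}\frac{E_s+\dots+E_t}{t-s+1}>\frac1{3m}\Big\}.$$
This event is independent of source $i$. By the maximal ergodic inequality, $\mathsf P_A(\mathcal B_t)\le3m\bar e$.

*Step 4: the information retained.* Consider a request $t$ of source $i$ after the opening window of its first full period, and let $\tau$ be the last checkpoint before $t$. Call $t$ *good* if $\mathcal B_{\tau-m}$ does not occur and $E$ vanishes on $\mathcal S_i\cap(\tau-m,t]$. Condition on the path and randomization of source $i$. By (10), $t$ is then good with probability at least $1-\delta$, where $\delta:=(b+5)m\bar e<1$.

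If $t$ is good, source $i$ is tracked throughout $(\tau-m,t]$, and on this interval it is sampled exactly at its requests. The interval begins with a sampled window. By the Markov property under both laws, $\iota(S,t)$ does not depend on the part of $S$ that precedes a window contained in $S$. So the term of (7) at $t$ is the same for the actual observations as for the requested ones. All other terms for the actual observations are nonnegative.

Consequently, over a horizon $L'$, the expected LLR of the actual observations is at least $1-\delta$ times that of the requested ones, minus a constant for the opening window. By monotonicity and Lemma A.2 with $M=1$,
$$\liminf_{L'\to\infty}\frac{\mathsf E_A[\Lambda_i^A(L')]}{L'}\ge(1-\delta)\,\frac{L(vF_i^A(c_i)-\epsilon)-\mathsf E_A[w_i]}{L+m}.$$
Use (11), and let $L\to\infty$, $\epsilon\to0$ and $v\to ab/(b+1)$. This proves attainability. The bound on $\Gamma$ follows from Theorem V.1 and the homogeneity of $\Phi_A$. ∎

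## Appendix E: Proof of Proposition VI.2

The source below carries a running parity, which can be read only by observing at least $n$ consecutive symbols. Evidence accumulates in this parity at a steady rate. Between two readings, all of it is lost if a single one of certain randomly placed symbols is missed.

*Step 1: the source.* Fix $L\ge m$ and $\epsilon\in(0,1/4)$. Partition $\mathbb Z$ into *frames* by a stationary renewal process whose lengths are $n$ or $n+1$ with equal probability. Independently, *mark* each instant with probability $p$. Every instant carries a *share bit*, and every marked instant also carries a *key bit*. The symbol $X(t)$ shows the bits at $t$, together with the frame starts and marks in $[t,t+L]$.

Let $\sigma_f$ and $\gamma_f$ be the sums modulo 2 of the share bits and of the key bits in frame $f$. Set
$$e_f:=\sigma_{f-1}\oplus\gamma_f\oplus\sigma_f,\qquad\chi_f:=(-1)^{e_f}.$$
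Given the frames and marks, the bits in frames $f_0,\dots,f_1$ have, under $Q_h$, the density
$$\prod_{f=f_0+1}^{f_1}(1+\delta_h\chi_f),\qquad\delta_0:=1-2\epsilon,\quad\delta_1:=1-4\epsilon,\tag{12}$$
with respect to fair coins. These densities are consistent. They say that each bit is fair given the earlier ones, except for the last share bit of a frame. That bit makes the $e_f$ iid Bernoulli, with parameter $\epsilon$ under $Q_0$ and $2\epsilon$ under $Q_1$.

The law of the next symbol depends only on the symbols in the current and previous frames. The process is therefore Markov of order $2n+1\le m$. Its alphabet is finite, and every configuration of bits has positive probability under both laws. Since $n$ and $n+1$ are coprime, its chain of $m$-words is irreducible and aperiodic. Thus (A1) and (A2) hold.

Let $I$ be the KL divergence of Bernoulli$(\epsilon)$ from Bernoulli$(2\epsilon)$. Then $I\sim(1-\log2)\epsilon$ as $\epsilon\to0$.

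*Step 2: the likelihood.* Fix a set of sampling instants. A *link* is a range of frames $(f,f']$ such that $f$ and $f'$ are successive fully sampled frames and all marked instants between them are sampled. Its size is $\nu:=f'-f$, and its sign is $\chi:=\chi_{f+1}\cdots\chi_{f'}$.

Expand (12) and integrate out the unobserved bits. A maximal run of factors $\chi_{f+1}\cdots\chi_{f'}$ involves exactly the share bits of frames $f$ and $f'$ and the key bits of frames $f+1,\dots,f'$. Hence a monomial survives if and only if its index set is a union of links. Given the frames and marks, the observed bits therefore have the density
$$\prod_{\text{links}}\big(1+\delta_h^{\,\nu}\chi\big).\tag{13}$$

A link reveals the sum modulo 2 of $\nu$ of the variables $e_f$. Its KL number $I_\nu$ is at most $\nu I$, by data processing. For fixed $\nu$, $I_\nu\sim\nu I$ as $\epsilon\to0$.

*Step 3: the pathwise constraint.* Consider the following rule of horizon $L$. It samples instant 1, which shows the frames and marks of the whole horizon. It also samples the first and last complete frames in $[L]$ and all marked instants between them.

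This rule takes at most $pL+2m$ observations on average, and it reveals the sum of $\nu\ge L/(n+1)-3$ of the $e_f$, with $\nu$ known. By data processing, as $\epsilon\to0$ with $L$ fixed and large,
$$L\,f_L(p+2m/L)\ge(1-o(1))\Big(\frac L{n+1}-3\Big)I .$$
A window contains at most $m$ links, each of size 1. So (13) gives $\mathsf E_\emptyset[w]=\mathsf E_\emptyset|\ell(W)|=O(mI)$, uniformly in $L$. By (3) and (4), taking $L$ large and then $\epsilon$ small yields $F_i^\emptyset(p)\ge(1-\eta)I/(n+1)$. With $c_i=p=K/M$, Remark III.2 and Theorem V.1 give
$$\mathcal J_\emptyset^{\rm path}\lesssim\frac{(n+1)\,d}{(1-\eta)\,kI}.\tag{14}$$

*Step 4: few links can overlap.* Consider any sampling pattern with at most $K$ observations per instant. A source *covers* $t$ if $t$ lies in one of its links. Call $t$ *regular* if both of the following hold.

- (a) For every $q$ sources and every $s\in[t,t+H)$, at least $K$ of these sources are marked at some common instant in $(s-n,s]$.
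- (b) For every $q+1$ sources, at least $K+1$ of them are marked at some common instant in $[t,t+H)$.

Regularity depends only on the marks. By a union bound, it fails with probability at most $\pi$.

We claim that at most $q$ sources cover a regular instant $t$. Suppose that $q+1$ do, and let $s\ge t$ be the earliest end of their links that contain $t$. Each link is preceded by a fully sampled frame. So all marked instants of these sources in $[t-n,s]$ are sampled.

If $s\ge t+H$, then (b) gives an instant with $K+1$ observations. If $s<t+H$, the source whose link ends at $s$ is sampled throughout $(s-n,s]$. Applying (a) to the other $q$ sources again gives an instant with $K+1$ observations. Both cases are impossible, which proves the claim.

*Step 5: the per-instant constraint.* Take any policy that satisfies (1) and (inst). Add all frames and marks to its history at time 0. They have the same law under all hypotheses, so Lemma B.1 holds for the LLRs $\Lambda_i$ of $Q_0$ against $Q_1$ computed from (13).

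Take $y=\sqrt d$ in that lemma, and use the sets $G$ of Remark III.2. With $\mathsf P_\emptyset$-probability tending to 1, we get $\sum_{i\in U}\Lambda_i(T)^+\ge d-\sqrt d$ for every $U$ of size $k$. Averaging over $U$,
$$\sum_i\Lambda_i(T)^+\ge\frac Mk\big(d-\sqrt d\big).\tag{15}$$

By (13), $\Lambda_i$ changes only when a link is completed. Its increment is then bounded by a constant that depends only on $\epsilon$, and it has conditional mean $I_\nu\in[0,\nu I]$. Fix $C>0$. By Doob's inequality, the martingale parts of the $\Lambda_i$ are $o_{\mathsf P}(d)$ up to time $Cd$, uniformly over policies.

A link of size $\nu$ covers at least $\nu n$ instants. By Step 4, the compensators at time $T$ therefore sum to at most
$$\frac In\Big(qT+M\,\big|\{t\le T:\ t\text{ is not regular}\}\big|\Big).$$
By the ergodic theorem for the marks, on $\{T\le Cd\}$ the number of irregular instants is at most $\pi T+o_{\mathsf P}(d)$. On this event, (15) becomes
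$$\frac Mk\,d\le\frac In\,(q+M\pi)\,T+o_{\mathsf P}(d).$$
Since $C$ is arbitrary,
$$\mathcal J_\emptyset^{\rm inst}\gtrsim\frac{nM\,d}{kI\,(q+M\pi)}.$$
Dividing by (14) completes the proof. ∎
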